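# Spare Experts Break Linear Sample Complexity in Equal-Weight Low-Rank Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) proved that a diffusion model with one low-rank expert per subspace and a hard gate learns $K$ orthogonal rank-$d$ Gaussians from $d$ samples each. They left over-parameterized networks open. We show that the linear rate does not extend to them. We study global minimizers of the training loss for their soft-max denoiser with a fixed number $M>K$ of equally weighted experts. The data are noiseless, the training signal-to-noise ratio $\tau$ is bounded, and the sample size is polynomial in $d$ and at least $d^{1+\kappa}$. Suppose that $K$ divides $M$, so that the network contains the true denoiser. If the loss weighting behaves like $\tau^\beta$ near zero, with $|\beta|<1$, then learning occurs at sample size of order $d^{(3+\beta)/2}$. For the likelihood weighting the order is $d^{3/2}$, and we determine the sharp constant and all intermediate phase transitions. Well below the threshold, every spare expert nearly contains $\Theta(d)$ training samples and generates points far from all data subspaces.

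## 1 Introduction

Diffusion models learn high-dimensional distributions from far fewer samples than worst-case theory requires. Wang et al. (2024) explain this through a mixture of low-rank Gaussians, whose posterior mean is a soft-max mixture of linear experts. They replace the soft-max by a hard gate that sees the clean sample, and show that training becomes subspace clustering. It follows that $d$ samples per subspace suffice.

Their network has exactly as many experts as there are subspaces, and they name over-parameterization as the next step. This raises the following question.

> *Does the sample complexity stay linear in the intrinsic dimension when the network has a few more experts than it needs?*

There is reason to expect so. Every expert has rank $d$ and unit variances, so none can collapse onto a training point. Once $K$ experts are correct, the subspace clustering objective is optimal and gives the others nothing to gain.

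Nevertheless, the answer is no. Suppose that a training sample lies in the subspaces of two distant experts. The soft-max sometimes averages their outputs, which cancels part of the noise and lowers the loss on that sample by order $\sqrt d$. A spare expert can contain order $d$ samples, so it lowers the average loss over $N$ samples by order $d^{3/2}/N$. We prove that no other way of overfitting does better.

### 1.1 Our Contributions

The following results concern global minimizers in the setting of Sections 2 and 3.1.

- **A superlinear lower bound.** For every $M>K$ and every weighting of order at least $\beta\in(-1,1)$, training fails when $N=o(d^{(3+\beta)/2})$. We determine the overlap of every learned expert with every data subspace (Theorem 2).
- **A matching upper bound.** If $K$ divides $M$ and the weighting has order exactly $\beta$, then $Cd^{(3+\beta)/2}$ samples suffice (Theorem 3).
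- **Sharp phase transitions.** If $K$ divides $M$ and the weighting has a positive limit at zero, the number of correct experts is an explicit step function of $N/d^{3/2}$ (Theorems 1 and 4).

**Notation.** All limits are as $d\to\infty$. Positive constants $b,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $K,M,\kappa,\beta$ and the weighting. "With high probability" (w.h.p.) means with probability tending to one. In such statements, $o(1)$ is bounded by a deterministic null sequence, uniformly over the network parameters.

## 2 Problem Setup

### 2.1 Preliminaries on Weighted Diffusion Losses

We index time by the signal-to-noise ratio $\tau$. Up to scaling, the noisy sample is $z=\sqrt\tau x+\epsilon$ with $\epsilon\sim\mathcal N(0,I_n)$. A denoiser $D_\theta$ is trained by minimizing

$$
\ell(\theta)=\frac1{2N}\sum_{i=1}^N\int_0^T\omega(\tau)\,\mathbb E_\epsilon\|D_\theta(\sqrt\tau x_i+\epsilon,\tau)-x_i\|^2\,d\tau. \tag{1}
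$$

This is the loss (5) of Wang et al. (2024) after a change of variables, with smallest noise variance $1/T>0$. Neither $T$ nor $\omega$ depends on $d$.

**Definition 1.** *Let $\beta\in(-1,1)$. Let $\omega\ge0$ be piecewise $C^1$ on $(0,T]$, with finitely many pieces, and not almost everywhere zero. It has **order at least $\beta$** if $\omega(\tau)+\tau|\omega'(\tau)|\le C\tau^\beta$. It has **order $\beta$** if, in addition, $\omega(\tau)\ge b\tau^\beta$ near zero.*

### 2.2 Low-Dimensional Data Model

Let $Q_1,\dots,Q_K$ be the projectors onto mutually orthogonal $d$-dimensional subspaces $V_1,\dots,V_K$ of $\mathbb R^n$, where $n\ge\max\{K,2\}d$. The samples are i.i.d. from

$$
p^\star=\frac1K\sum_{k=1}^K\mathcal N(0,Q_k).
$$

Throughout, $K$ is fixed and $d^{1+\kappa}\le N\le d^{1/\kappa}$ for an arbitrarily small fixed $\kappa>0$.

## 3 Main Results

### 3.1 An Over-Parameterized Low-Rank Network

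Fix $M\ge K$. Let $\theta=(P_1,\dots,P_M)$ range over all tuples of rank-$d$ orthogonal projectors, which we call experts. With $c_\tau=\tau/(1+\tau)$, set

$$
D_\theta(z,\tau)=\frac{\sqrt\tau}{1+\tau}\sum_{j=1}^M w_jP_jz,\qquad w_j=\frac{\exp(c_\tau\|P_jz\|^2/2)}{\sum_l\exp(c_\tau\|P_lz\|^2/2)}. \tag{2}
$$

This is parameterization (9) of Wang et al. (2024) with $M$ equal weights. It is the posterior mean for $p_\theta=\frac1M\sum_j\mathcal N(0,P_j)$, which is therefore the learned distribution. If $K$ divides $M$, repeating each $Q_k$ equally often gives $p_\theta=p^\star$.

We describe an expert by its overlaps with the data subspaces and by the number of samples that it nearly contains:

$$
q_k(P)=\frac{\operatorname{tr}(PQ_k)}d,\qquad \operatorname{fit}_k(P)=\#\{i:x_i\in V_k,\ \|x_i-Px_i\|^2\le d^{2/3}\}.
$$

For comparison, a fresh sample from $V_k$ has expected squared residual $(1-q_k(P))d$. Define

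$$
q=\min\Big\{\frac23,\frac1K\Big\},\qquad \Gamma_K=Kq\sqrt{1-q},\qquad a=\frac1{\sqrt{2\pi}}\int_0^T\frac{\omega(\tau)}{(1+\tau)^2}\,d\tau .
$$

**Definition 2.** *An expert $P$ is **faithful to $V_k$** if $q_k(P)=1-o(1)$. It is **overfitted** if, for every $k$, $q_k(P)=q+o(1)$ and $\operatorname{fit}_k(P)=(q+o(1))d$.*

### 3.2 A Warm-Up Study: One Gaussian and Two Experts

**Theorem 1.** *Let $K=1$, $M=2$, $\omega\equiv1$ and $N/d^{3/2}\to\alpha\in(0,\infty)$. Put*

$$
\alpha^\star=\frac{2}{3\sqrt{6\pi}\,\log2}\cdot\frac T{1+T}.
$$

*The following hold w.h.p. for every minimizer of (1).*

*(i) If $\alpha>\alpha^\star$, both experts are faithful.*

*(ii) If $\alpha<\alpha^\star$, one expert is faithful and the other is overfitted.*

**Remark 1.** This is a special case of Theorem 4. With one expert, training is PCA and $d$ samples recover the subspace exactly. A second expert raises the requirement to about $0.22\,d^{3/2}$ when $T$ is large. Below this threshold, the second expert fits about $2d/3$ training samples and puts one third of its variance in directions that contain no data.

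### 3.3 From One Gaussian to Mixtures and General Weightings

**Theorem 2.** *Let $M>K$, let $\omega$ have order at least $\beta$, and let $N=o(d^{(3+\beta)/2})$. W.h.p., every minimizer $\hat\theta$ of (1) has exactly one expert faithful to each $V_k$, and its other $M-K$ experts are overfitted. In particular, the 2-Wasserstein distance satisfies*

$$
W_2^2(p_{\hat\theta},p^\star)\ge\Big(1-\frac KM\Big)(1-q-o(1))\,d .
$$

**Theorem 3.** *Let $M=mK$ for an integer $m$, and let $\omega$ have order $\beta$. There is a constant $C_0$ with the following property. If $N\ge C_0d^{(3+\beta)/2}$, or if $m=1$, then w.h.p. every minimizer $\hat\theta$ has $m$ experts faithful to each $V_k$, and $W_2^2(p_{\hat\theta},p^\star)=o(d)$.*

**Theorem 4.** *Let $M=mK$ for an integer $m$. Let $\omega$ have order $0$ with $\omega(0+)=\omega_0>0$, and let $N/d^{3/2}\to\alpha\in(0,\infty)$. Define*

$$
\alpha_s=\frac{Ka\Gamma_K}{\omega_0\log(1+1/s)},\qquad s=1,\dots,m-1 .
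$$

*Assume that $\alpha$ is none of these values, and set $s^\star=1+\#\{s:\alpha_s<\alpha\}$. W.h.p., every minimizer has exactly $s^\star$ experts faithful to each $V_k$, and all its other experts are overfitted.*

**Remark 2.** The proofs are in Appendix B. We note three consequences.

- *Spare experts cause the failure.* With $M=K$, the same soft-max loss learns from $d^{1+\kappa}$ samples.
- *Overfitted experts blend the classes.* For $K\ge2$, each one fits about $d/K$ samples from every class. Its outputs have asymptotically equal energy in all $K$ subspaces, whereas a true sample lies in one.
- *The weighting sets the exponent.* For $m\ge2$, standard objectives truncated at $T$ behave as follows.

| Objective | $\omega(\tau)$, up to a constant | Sample threshold |
|---|---|---|
| Rectified flow, or cosine schedule with $v$-prediction | $\tau^{-1/2}$ | $\Theta(d^{5/4})$ |
| Likelihood weighting | $1$ | $\alpha_{m-1}d^{3/2}$ |
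| Cosine schedule with $\epsilon$-prediction | $\tau^{1/2}/(1+\tau)$ | $\Theta(d^{7/4})$ |
| Log-normal noise levels, or a fixed largest noise level | order at least $\beta$ for all $\beta<1$ | at least $d^{2-o(1)}$ |

## 4 Conclusion & Discussion

The linear sample complexity of Wang et al. (2024) cannot be extended to the over-parameterized version of their soft-max network, even for noiseless orthogonal data. For weightings of order $\beta\in(-1,1)$, and $M>K$ a multiple of $K$, the exponent is $(3+\beta)/2$.

The lower bound concerns minimizers of the diffusion loss, since other estimators succeed with $O(d)$ samples. It uses the fixed mixing weights in (2), and it does not cover learned weights, early-stopped training or U-Nets. For the last row of the table we prove no matching upper bound.

# Supplementary Material

## A Related Works and Discussions

**Diffusion models on unions of subspaces.** The closest work is Wang et al. (2024), whose mixture theorems assume $M=K$ and a hard gate. Yang et al. (2026) allow a Gaussian mixture inside each subspace, but take the subspaces as already learned. Wu & Cai (2026) obtain statistical rates with a kernel score estimator. These results do not describe minimizers of (1) with spare experts.

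**Overfitting and memorization.** Buchanan et al. (2025) also study equally weighted Gaussian mixture denoisers. They compare the losses of a generalizing and a memorizing candidate, and find a crossover at $M$ proportional to $N$. Here $M$ is constant and the analysis covers all global minimizers. Farghly et al. (2026) and George & Macris (2026) study overfitting in other score models.

Mixture components can fit small groups of samples by shrinking their covariances (Day, 1969), which (2) rules out. In the over-specified symmetric location mixture, the error is of order $(d/N)^{1/4}$ (Dwivedi et al., 2020), so a spare component slows the rate but leaves the threshold essentially linear.

**Ideas used in the proofs.** Lemma 1 is the mismatched estimation identity of Verdú (2010). Integrating it by parts against the weighting follows Kingma & Gao (2023). It is known that classes separate, and mixture weights become visible to the loss, in a window of high noise levels (Biroli et al., 2024; Dennehy et al., 2026). Lemma 2 quantifies this for our model.

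## B Proofs in Section 3

Assume that $\omega$ has order at least $\beta$, and put

$$
u=d^{-\beta/2},\qquad v=d^{3/2}/N,\qquad R=\log^2d,\qquad \delta=\sqrt{d/N}\,\log^3d .
$$

We will show that an overfitted expert costs order $u$ on fresh data and gains order $v$ on the samples that it fits. Facts (F1)–(F5) are stated in Appendix C.

Write $\mathcal I(f)=\int_0^T\omega f'\,d\tau$. If $f$ is locally Lipschitz and $f(\tau)=O(\tau)$ at zero, integration by parts bounds $|\mathcal I(f)|$ by $C\int_0^T\tau^{\beta-1}|f|\,d\tau+C\sup|f|$. Let $d^{-C}\le\eta\le1$. Splitting the integral at $\eta/\sqrt d$ gives

$$
|f(\tau)|\le\min\{\eta,\tau\sqrt d\}+\tau H\ \text{ for all }\tau
\quad\Longrightarrow\quad
|\mathcal I(f)|\lesssim\eta^{1+\beta}u+\eta\log d+H. \tag{3}
$$

### B.1 Rewriting the Loss

Let $r_{jk}=d-\operatorname{tr}(P_jQ_k)$, $\rho_k=\min_jr_{jk}$ and $\rho=\max_k\rho_k$. When the class $k$ is fixed, we write $r_j=r_{jk}$ and choose $j_0$ with $r_{j_0}=\rho_k$. For $x\in V_k$, define

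$$
\Delta_j=P_j-Q_k,\qquad h_j=\|x-P_jx\|^2,\qquad \xi_j=\epsilon^\top\Delta_j\epsilon,\qquad \zeta_j=x^\top\Delta_j\epsilon .
$$

Then $h_j=x^\top A_jx$, where $A_j=Q_k(I-P_j)Q_k$ satisfies $0\preceq A_j\preceq I$ and $\operatorname{tr}A_j=r_j$. Also $\|\Delta_j\|_F^2=2r_j$, the variable $\xi_j$ is centered with variance $4r_j$, and $\zeta_j\sim\mathcal N(0,h_j)$ given $x$. Set

$$
L_j=\frac{c_\tau}2z^\top\Delta_jz=\frac{c_\tau}2\big(\xi_j+2\sqrt\tau\zeta_j-\tau h_j\big),\qquad
g(x,\tau)=\mathbb E_\epsilon\log\frac1M\sum_je^{L_j}. \tag{4}
$$

Since $|g|\le\sum_j\mathbb E_\epsilon|L_j|$, we have

$$
|g(x,\tau)|\lesssim\tau\sqrt d\qquad\text{if }\|x\|^2\le2d\text{ and }\tau\le d^{-1/2}. \tag{5}
$$

Let $\mathrm{KL}_\theta(\tau)$ be the Kullback–Leibler divergence of the law of $z$ under $p^\star$ relative to its law under $p_\theta$. Define

$$
G(\theta)=\frac1N\sum_i\mathcal I(g(x_i,\cdot)),\qquad \mathcal E(\theta)=\mathcal I(\mathrm{KL}_\theta).
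$$

**Lemma 1.** *The sum $\ell+G$ does not depend on $\theta$. The function $\mathrm{KL}_\theta$ is nondecreasing, so $\mathcal E\ge0$. Moreover, $\mathbb EG(\theta)=G^\star-\mathcal E(\theta)$, where $G^\star$ does not depend on $\theta$.*

*Proof.* Under $p_\theta$, the density of $z$ relative to $\mathcal N(0,I)$ is

$$
Z_\theta(z)=\mathbb E_{X\sim p_\theta}e^{\sqrt\tau\langle z,X\rangle-\tau\|X\|^2/2}=\frac{(1+\tau)^{-d/2}}M\sum_je^{c_\tau\|P_jz\|^2/2}.
$$

Thus $g-\mathbb E_\epsilon\log Z_\theta$ does not depend on $\theta$. Differentiation and Gaussian integration by parts give

$$
\partial_\tau\mathbb E_\epsilon\log Z_\theta(\sqrt\tau x+\epsilon)=\mathbb E_\epsilon\big[\langle x,D_\theta\rangle-\tfrac12\|D_\theta\|^2\big]=\tfrac12\|x\|^2-\tfrac12\mathbb E_\epsilon\|D_\theta-x\|^2 .
$$

This proves the first claim. Averaging over $x\sim p^\star$ shows that $2\,\mathrm{KL}_\theta'$ is the excess squared error of $D_\theta$ over the true posterior mean. The other claims follow. ∎

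### B.2 The Cost on Fresh Data

For positive integers $\mathbf m=(m_1,\dots,m_K)$, let $\Lambda(\mathbf m)=\frac1K\sum_k\log\frac M{Km_k}$. If $M=mK$, let

$$
\operatorname{err}(\theta)=\min_\pi\max_j r_{j\pi(j)}/d,
$$

where $\pi:[M]\to[K]$ ranges over the $m$-to-one maps.

**Lemma 2.**

*(i) For all $\theta$, $\rho\lesssim1+\mathcal E(\theta)$.*

*(ii) Suppose that, for each $k$, exactly $m_k\ge1$ experts equal $Q_k$ and the others have $r_{jk}\ge d/4$. Then $\mathcal E\lesssim u$. If $\omega(0+)=\omega_0\in(0,\infty)$, then $\mathcal E=\omega_0\Lambda(\mathbf m)+o(1)$.*

*(iii) Suppose that $\omega(0+)=\omega_0\in(0,\infty)$ and that, for each $k$, all but $m_k\ge1$ experts have $\liminf r_{jk}/d>0$. Then $\mathcal E\ge\omega_0\Lambda(\mathbf m)-o(1)$.*

*(iv) If $M=mK$, $\omega$ has order $\beta$ and $\operatorname{err}(\theta)\ge d^{-1/2}$, then $\mathcal E\ge bu\sqrt{\operatorname{err}(\theta)}$ for large $d$.*

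*Proof.* Let $\bar g_k$ be the mean of $g$ over $x\sim\mathcal N(0,Q_k)$. Let $\bar g_k^\star$ be the same quantity for the $K$-expert model $(Q_1,\dots,Q_K)$. Then $\mathrm{KL}_\theta=\frac1K\sum_k(\bar g_k^\star-\bar g_k)$.

In class $k$, the variable $e^{L_j}$ is the likelihood ratio of $\mathcal N(0,I+\tau P_j)$ to $\mathcal N(0,I+\tau Q_k)$. We have $\mathbb Ee^{L_j}=1$, $\mathbb EL_j=-c_\tau\tau r_j/2$ and $\operatorname{Var}L_j\le\tau^2r_j$. In terms of the principal angles $\vartheta_l$ between the two subspaces, for which $\sum_l\sin^2\vartheta_l=r_j$,

$$
\mathbb Ee^{L_j/2}=\prod_l\Big(1+\frac{\tau^2\sin^2\vartheta_l}{4(1+\tau)}\Big)^{-1/2}\le e^{-b\tau^2r_j}. \tag{6}
$$

Keeping one term of the sum in (4) gives $\bar g_k^\star\ge-\log K$. Jensen's inequality gives $\bar g_k^\star\le0$ and $-\tau^2d/2\le\bar g_k\le0$. Hence

$$
\mathrm{KL}_\theta(\tau)\le\tau^2d/2 . \tag{7}
$$

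(i) By (F1), $\mathbb E(L_j+c_\tau\tau\rho_k/2)_+$ is $O(\sqrt{\rho_k})$ if $r_j\le2\rho_k$, and $O(1)$ otherwise. Since $\mathbb E\max_jL_j\ge\mathbb EL_{j_0}$ and $|\bar g_k-\mathbb E\max_jL_j|\le\log M$, we obtain

$$
\bar g_k=-c_\tau\tau\rho_k/2+O(1+\sqrt{\rho_k}).
$$

Fix an interval $[\tau_1,\tau_2]$ on which $\omega$ is bounded away from zero. Then $\mathcal E\gtrsim\mathrm{KL}_\theta(\tau_2)-\mathrm{KL}_\theta(\tau_1)\ge b\rho-C$.

(ii) By (6) and the inequality $\log(1+\sum t_j)\le\sum\sqrt{t_j}$,

$$
0\le\bar g_k-\log(m_k/M)\le Me^{-b\tau^2d}.
$$

The same argument applies to $\bar g_k^\star+\log K$, so $|\mathrm{KL}_\theta-\Lambda(\mathbf m)|\lesssim e^{-b\tau^2d}$. Together with (7), this shows that the measure $d\,\mathrm{KL}_\theta$ gives mass $O(\min\{4^i,e^{-b4^i}\})$ to $(2^id^{-1/2},2^{i+1}d^{-1/2}]$. On this interval $\omega\lesssim2^{i\beta}u$. Summing over $i\in\mathbb Z$ gives $\mathcal E\lesssim u$.

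The measure has total mass $\Lambda(\mathbf m)+o(1)$, and all but $o(1)$ of it lies in $(0,d^{-1/4}]$. This proves the second claim.

(iii) Let $J$ consist of the $m_k$ excepted experts. For $t>0$,

$$
\log\sum_je^{L_j}\le\log\Big(t+\sum_{j\in J}e^{L_j}\Big)+t^{-1/2}\sum_{j\notin J}e^{L_j/2}.
$$

At $\tau=d^{-1/4}$, Jensen's inequality and (6) give $\bar g_k\le\log((m_k+t)/M)+o(1)$. As $t$ is arbitrary, $\mathrm{KL}_\theta(d^{-1/4})\ge\Lambda(\mathbf m)-o(1)$. Finally, $\omega\ge\omega_0-o(1)$ on $(0,d^{-1/4}]$.

(iv) Let $\eta=\operatorname{err}(\theta)/3$ and $J_k=\{j:r_{jk}<\eta d\}$. These sets are disjoint because $\sum_kq_k(P_j)\le1$, and they do not all have size $m$. By subadditivity of the square root and (6), the Hellinger affinity of the two laws of $z$ is at most

$$
\sum_k\sqrt{\frac{|J_k|}{KM}}+KMe^{-b\tau^2\eta d}.
$$

By the equality case of Cauchy–Schwarz, the first term is at most $1-b_0$ for some $b_0=b_0(K,M)>0$. The divergence is at least $-2\log$ of the affinity. Hence $\mathrm{KL}_\theta(\tau_2)\ge b_0$ at $\tau_2=C/\sqrt{\eta d}=o(1)$. By (7), $\mathrm{KL}_\theta(\tau_1)\le b_0/2$ at $\tau_1=\sqrt{b_0/d}$. Therefore $\mathcal E\gtrsim\min\{\tau_1^\beta,\tau_2^\beta\}\gtrsim u\sqrt\eta$. ∎

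### B.3 How Many Samples an Expert Can Fit

We condition on the class labels. W.h.p. the class sizes satisfy $|N_k/N-1/K|\le N^{-1/2}\log d$, and all samples satisfy $\|x_i\|^2\le2d$. We include these events in all high-probability statements below.

**Lemma 3.** *W.h.p. the following hold for the samples of every class $k$ and every rank-$d$ projector $P$. Write $r=d-\operatorname{tr}(PQ_k)$ and $h(x)=\|x-Px\|^2$.*

*(i) Every set of at most $10Md$ samples has $\sum h(x_i)\lesssim rd\log d$.*

*(ii) If $r\ge R/T^2$, fewer than $9d$ samples have $h<r/9$.*

*(iii) If $r\ge3d^{0.9}$, then $\operatorname{fit}_k(P)\le d-r+3d^{0.9}$.*

*Proof.* Identify $V_k$ with $\mathbb R^d$. A set of $s\le10Md$ samples forms a $d\times s$ Gaussian matrix $X$. For an integer $p\le d$, let

$$
F_p(X)=\min\{\|A^{1/2}X\|_F:\ 0\preceq A\preceq I,\ \operatorname{tr}A\ge p\}.
$$

This function is 1-Lipschitz, and $F_p^2$ is the sum of the $p$ smallest eigenvalues of $XX^\top$. With $p=\lfloor r\rfloor$,

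$$
F_p(X)^2\le\sum h(x_i)\le r\|X\|^2 .
$$

There are $e^{O(d\log d)}$ choices of the set and of $p$. By (F3), w.h.p. every $F_p(X)$ and $\|X\|$ is within $C\sqrt{d\log d}$ of its mean. This proves (i).

For (ii), take $s=9d$. By (F3), $\mathbb EF_p\ge2\sqrt{pd}$. Since $p\gg\log d$, we get $F_p^2\ge2pd\ge rd$, which proves the claim.

For (iii), take $t=\lceil d^{0.9}\rceil$ and $s=d-p+2t\le d$. Among the $p$ smallest eigenvalues of $XX^\top$, at least $t$ are at least $\sigma_{s-t}(X)^2$. Applying (F3) to the first $s-t$ columns gives

$$
\mathbb EF_p\ge\sqrt t\,\big(\sqrt d-\sqrt{d-t}\big)\ge d^{0.85}/2.
$$

Thus $\sum h(x_i)\ge d^{1.7}/5>sd^{2/3}$ for large $d$, and so $\operatorname{fit}_k(P)<s$. ∎

Call $x\in V_k$ **typical** for $\theta$ if

$$
h_{j_0}\le R\rho_k/18\qquad\text{and}\qquad h_j\ge r_j/9\ \text{ whenever }r_j\ge R/T^2 .
$$

Let $S=S(\theta)$ index the atypical samples. By Lemma 3(i), fewer than $d$ samples per class violate the first condition. Lemma 3 then shows, for all $\theta$, that

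$$
S\text{ contains at most }10Md\text{ samples per class},\qquad \sum_{i\in S}h_{j_0}(x_i)\lesssim\rho\,d\log d. \tag{8}
$$

### B.4 Typical Samples Behave Like Fresh Data

For a quadratic $f(x)=x^\top Ax+y^\top x+y_0$ on $\mathbb R^d$, let $[f]=\|A\|_*+\|y\|+|y_0|$, where $\|\cdot\|_*$ is the nuclear norm.

**Lemma 4.** *Let $\hat{\mathbb E}$ denote the average over $N'\ge d$ independent standard Gaussian vectors in $\mathbb R^d$. For $1\le p\le M$,*

$$
\mathbb E\sup_{f_1,\dots,f_p}\frac{\big|(\hat{\mathbb E}-\mathbb E)\log\sum_je^{f_j}\big|}{1+\sum_j[f_j]}\lesssim\sqrt{d/N'} .
$$

*Proof.* Let $\psi(t,y)=t\log\sum_je^{y_j/t}$ for $t>0$. Its gradient in $y$ is a probability vector, and its derivative in $t$ is the entropy of that vector. Hence $\psi$ is $(1+\log M)$-Lipschitz.

With $t=(1+\sum_j[f_j])^{-1}$, the ratio equals $|(\hat{\mathbb E}-\mathbb E)\psi(t,tf_1,\dots,tf_p)|$, where $t\le1$ and $[tf_j]\le1$. The class contains a constant function, so the supremum is at most the sum of the two one-sided suprema. Symmetrization and (F4), applied to $\pm\psi$, bound its expectation by

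$$
\frac C{N'}\,\mathbb E\Big(\Big\|\sum_i\sigma_ix_ix_i^\top\Big\|+\Big\|\sum_i\sigma_ix_i\Big\|+\Big|\sum_i\sigma_i\Big|\Big),
$$

where the $\sigma_i$ are independent signs. Each of the three terms has mean $O(\sqrt{dN'})$. For the first, apply (F3) separately to the samples of each sign. ∎

**Lemma 5.** *W.h.p., for all $\theta$,*

$$
\frac1N\sum_{i\notin S}\mathcal I(g(x_i,\cdot))=G^\star-\mathcal E(\theta)+O(\delta\rho)+o(u+v).
$$

*Proof.* By Markov's inequality, w.h.p. the suprema in Lemma 4 are at most $\sqrt{d/N}\log d$ for every class and every $p$. Work on this event and that of Lemma 3. Fix $\theta,k,\tau$, and put

$$
B=1+\tau^2\rho_k,\qquad J=\{j:\tau^2r_j\le RB\}.
$$

Then $j_0\in J$. Define $g^J$ as in (4), with the sum restricted to $J$.

*Step 1: experts outside $J$ are negligible at typical points.* Let $x$ be typical and $j\notin J$. Then $r_j>R\rho_k$ and $r_j>R/\tau^2$. Hence $h_j\ge r_j/9$ and $h_{j_0}\le h_j/2$. The traceless matrix $W=P_j-P_{j_0}$ satisfies

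$$
\|W\|\le1,\qquad \|W\|_F^2\le8r_j\le72h_j,\qquad \|Wx\|^2\le4h_j.
$$

By (F2), with $\lambda=1/288$,

$$
\log\mathbb E_\epsilon e^{\lambda(L_j-L_{j_0})}\le c_\tau\tau h_j\,(36\lambda^2-\lambda/4)\le-bR .
$$

Since $\log(1+e^y)\le e^{\lambda y}/\lambda$, it follows that $0\le g-g^J\lesssim e^{-bR}$ at typical points.

By (F2), a fresh point is atypical with probability $O(e^{-bR})$. Moreover, $g-g^J$ has second moment $O(d^2)$. By Cauchy–Schwarz, the population means of $g$ and $g^J$ differ by $O(de^{-bR})$. Both errors are $O(\delta)$, because $N$ is polynomial in $d$.

*Step 2: $g^J$ concentrates.* For fixed $\epsilon$, the function $L_j$ is a quadratic in $x\in V_k$. By (4), $\mathbb E_\epsilon\big([L_j]\big)\lesssim1+\tau^2r_j\lesssim RB$ for $j\in J$. Apply the uniform bound for each $\epsilon$ and then average over $\epsilon$. The mean of $g^J$ over all samples of class $k$ is therefore within $O(\delta B)$ of its population mean.

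*Step 3: atypical samples contribute little to $g^J$.* We have $L_j\le\frac{c_\tau}2(\xi_j+\zeta_j^2/h_j)$, with the convention $0/0=0$. Thus $\mathbb E_\epsilon(L_j)_+\le1+\tau\sqrt{r_j}$. Also $g^J\ge-\log M-\tau^2h_{j_0}$. Hence $|g^J|\lesssim RB+\tau^2h_{j_0}$. By (8), the atypical samples contribute $O(R(1+\tau^2\rho)d/N)$ to the sample mean of $g^J$.

*Step 4: integration.* Since $|\bar g_k|\lesssim B$, replacing $N_k/N$ by $1/K$ costs $O(\delta B)$. Therefore

$$
f(\tau)=\frac1N\sum_{i\notin S}g(x_i,\tau)-\frac1K\sum_k\bar g_k(\tau)
$$

satisfies $|f|\lesssim\delta(1+\tau^2\rho)$. Combining this with (5) and $|\bar g_k|\le\tau^2d/2$ gives $|f|\lesssim\min\{\delta,\tau\sqrt d\}+\tau\delta\rho$. The set $S$ does not depend on $\tau$, so (3) applies and yields

$$
|\mathcal I(f)|\lesssim\delta^{1+\beta}u+\delta\log d+\delta\rho .
$$

The first term is $o(u)$ because $\beta>-1$. The second is $o(u+v)$ because $\sqrt{uv}=d^{(1-\beta)/4}\sqrt{d/N}$ and $\beta<1$. Lemma 1 completes the proof. ∎

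### B.5 The Gain from One Fitted Sample

**Lemma 6.** *The following hold uniformly over $\theta$ and over $x\in V_k$ with $\|x\|^2\le2d$.*

*(i) We have*

$$
\mathcal I(g(x,\cdot))\le a\sum_{j:\,h_j\le d^{2/3}}\sqrt{r_j}+Ch_{j_0}+o(\sqrt d).
$$

*(ii) Suppose that $P_{j_0}=Q_k$ and $h_l=0$, and that every expert $j\ne l$ either equals $Q_k$ or has $h_j\ge d/36$. Then $\mathcal I(g(x,\cdot))=a\sqrt{r_l}+o(\sqrt d)$.*

*Proof.* Let $\mu(\tau)=\frac12\mathbb E\max_j(\xi_j-\tau h_j)$. This function is convex and nonincreasing, and

$$
-\tau h_{j_0}/2\le\mu(\tau)\le\mu(0)\le M\sqrt d.
$$

Put $\gamma=d^{-1/4}$. The inequality $2\sqrt\tau|\zeta_j|\le\gamma\tau h_j+\zeta_j^2/(\gamma h_j)$ gives

$$
\mu((1+\gamma)\tau)-M/\gamma\le c_\tau^{-1}\,\mathbb E\max_jL_j\le\mu((1-\gamma)\tau)+M/\gamma .
$$

By convexity and monotonicity, $|\mu((1\pm\gamma)\tau)-\mu(\tau)|\le\gamma(\mu(0)-\mu(\tau))$. Next, $|g-\mathbb E\max_jL_j|\le\log M$. For $\tau\le d^{-1/2}$, both $g$ and $c_\tau\mu$ are $O(\tau\sqrt d)$. Altogether,

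$$
|g-c_\tau\mu|\lesssim\min\{1,\tau\sqrt d\}+\tau(d^{1/4}+h_{j_0}).
$$

Since $u=o(\sqrt d)$, inequality (3) gives

$$
\mathcal I(g)=\mathcal I(c_\tau\mu)+O(h_{j_0})+o(\sqrt d). \tag{9}
$$

The variable $\xi_j$ is a linear combination of independent centered $\chi_1^2$ variables, with coefficients in $[-1,1]$. By (F5),

$$
\tfrac12\mathbb E(\xi_j)_+=\sqrt{r_j/(2\pi)}+O(1). \tag{10}
$$

(i) As $\mu$ is nonincreasing and the derivative of $c_\tau$ is $(1+\tau)^{-2}$,

$$
\mathcal I(c_\tau\mu)\le\int_0^T\frac{\omega\,\mu}{(1+\tau)^2}\,d\tau\le\sum_j\int_0^T\frac{\omega}{(1+\tau)^2}\cdot\tfrac12\mathbb E(\xi_j-\tau h_j)_+\,d\tau .
$$

By (10), each term is at most $a\sqrt{r_j}+O(1)$. If $h_j>d^{2/3}$, then (F1) bounds the expectation by $4\sqrt d\min\{1,d^{-1/6}/\tau\}$. Such a term is $o(\sqrt d)$ by dominated convergence. Now apply (9).

(ii) Experts equal to $Q_k$ have $\xi_j=h_j=0$. By (F1),

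$$
0\le\mu(\tau)-\tfrac12\mathbb E(\xi_l)_+\lesssim\min\{\sqrt d,1/\tau\}.
$$

Multiply by $c_\tau$ and apply (3), (9) and (10), noting that $\mathcal I(c_\tau)=\sqrt{2\pi}\,a$. ∎

### B.6 Balancing Gain and Cost

Define

$$
\Gamma(P)=\sum_k\min\{q_k(P),\operatorname{fit}_k(P)/d\}\sqrt{1-q_k(P)} .
$$

The function $t\sqrt{1-t}$ is strictly concave on $[0,1]$ and peaks at $2/3$. So on the set $\{t_k\ge0,\ \sum_kt_k\le1\}$, the sum $\sum_kt_k\sqrt{1-t_k}$ has the unique maximizer $(q,\dots,q)$. Using Lemma 3(iii) for the upper bound on $\operatorname{fit}_k$, we conclude that

$$
\Gamma(P)\le\Gamma_K,\qquad\text{and}\qquad \Gamma(P)=\Gamma_K-o(1)\ \text{ implies that }P\text{ is overfitted}. \tag{11}
$$

Since $\sum_{l\ne k}q_l\le1-q_k$, we also have, for each $k$,

$$
\Gamma(P)\le2\sqrt{1-q_k(P)}. \tag{12}
$$

**Proposition 1.** *W.h.p. the following hold.*

*(i) For all $\theta$,*

$$
G(\theta)-G^\star\le av\sum_j\Gamma(P_j)-(1-o(1))\,\mathcal E(\theta)+o(u+v).
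$$

*(ii) For every $\mathbf m$ with $m_k\ge1$ and $\sum_km_k\le M$, some $\theta$ satisfying the hypothesis of Lemma 2(ii) has*

$$
G(\theta)-G^\star=av\Big(M-\sum_km_k\Big)\Gamma_K-\mathcal E(\theta)+o(u+v).
$$

*Proof.* (i) Sum Lemma 6(i) over $S$ and use (8). A pair $(j,k)$ with $r_{jk}<3d^{0.9}$ contributes $O(d^{1.45})$. Any other pair contributes at most $a\operatorname{fit}_k(P_j)\sqrt{r_{jk}}$, and Lemma 3(iii) applies to it. Hence

$$
\frac1N\sum_{i\in S}\mathcal I(g(x_i,\cdot))\le av\sum_j\Gamma(P_j)+O(\delta\rho)+o(v).
$$

Add Lemma 5. By Lemma 2(i), $\delta\rho\lesssim\delta+\delta\mathcal E$. Since $\delta=o(1)$ and $\delta=o(u+v)$, the claim follows.

(ii) Take $m_k$ copies of each $Q_k$. Assign to each remaining expert $\lfloor qd\rfloor$ samples from every class. If $K\ge2$, assign it fewer than $K$ further samples to bring the total to $d$. All assignments are disjoint and depend only on the labels. Let the expert project onto the span of its samples. If $K=1$, complete this span to dimension $d$ with fixed directions orthogonal to $V_1$.

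Each such expert has $r_{jk}=(1-q)d+O(1)\ge d/4$. A sample not assigned to expert $j$ is independent of $P_j$. By (F2) and a union bound, w.h.p. all these pairs satisfy $h_j\ge r_j/9$. Thus $S$ is exactly the set of assigned samples, and $\rho=0$.

By Lemma 6(ii), each assigned sample has $\mathcal I(g)=a\sqrt{(1-q)d}+o(\sqrt d)$. There are $Kqd+O(1)$ such samples per expert. Adding Lemma 5 gives the result. ∎

### B.7 Proofs of the Theorems

We work on the event of Proposition 1. By Lemma 1, every minimizer $\hat\theta=(\hat P_1,\dots,\hat P_M)$ of $\ell$ maximizes $G$. Comparing the two parts of the proposition and using Lemma 2(ii) gives $\mathcal E(\hat\theta)\lesssim u+v$. By Lemma 2(i), $\rho\lesssim1+u+v=o(d)$. Therefore

$$
\text{each }V_k\text{ has at least one faithful expert in }\hat\theta. \tag{13}
$$

These experts are distinct, because $\sum_kq_k(P)\le1$.

*Proof of Theorem 2.* Here $u=o(v)$. Compare $\hat\theta$ with the construction for $\mathbf m=(1,\dots,1)$. This gives

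$$
\sum_j\Gamma(\hat P_j)\ge(M-K)\Gamma_K-o(1).
$$

By (12), the $K$ experts in (13) contribute $o(1)$. By (11), all the others are overfitted.

A draw from an overfitted expert has squared distance $(1-q+o(1))d$ from every $V_k$, with probability tending to one. These experts carry mass $1-K/M$, while $p^\star$ is supported on $\bigcup_kV_k$. The Wasserstein bound follows. ∎

*Proof of Theorem 3.* If $m=1$, then (13) gives $\operatorname{err}(\hat\theta)=o(1)$. Otherwise $v\le u/C_0$. Compare $\hat\theta$ with the construction for $\mathbf m=(m,\dots,m)$, which has $\mathcal E=0$. By (12),

$$
(1-o(1))\,\mathcal E(\hat\theta)\le\frac{2aM}{C_0}\,u\sqrt{\operatorname{err}(\hat\theta)}+o(u).
$$

If $\operatorname{err}(\hat\theta)\ge d^{-1/2}$, Lemma 2(iv) bounds the left side below by $\frac b2u\sqrt{\operatorname{err}(\hat\theta)}$. Taking $C_0=8aM/b$ forces $\operatorname{err}(\hat\theta)=o(1)$.

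Finally, coupling $\mathcal N(0,\hat P_j)$ and $\mathcal N(0,Q_k)$ along their principal vectors costs $\sum_l2(1-\cos\vartheta_l)\le2r_{jk}$. Hence $W_2^2\le2d\operatorname{err}(\hat\theta)=o(d)$. ∎

*Proof of Theorem 4.* Here $u=1$ and $v\to1/\alpha$. Take any sequence of data sets in the good events, and any sequence of minimizers. It suffices to prove the conclusion along every subsequence on which all $q_k(\hat P_j)$ and $\Gamma(\hat P_j)$ converge.

Let $\hat m_k$ count the experts with $q_k\to1$. By (13), $\hat m_k\ge1$. For positive integers with $\sum_km_k\le M$, define

$$
\Phi(\mathbf m)=\frac{a\Gamma_K}\alpha\Big(M-\sum_km_k\Big)-\omega_0\Lambda(\mathbf m).
$$

Proposition 1, Lemma 2(ii)–(iii), (11) and (12) give

$$
\max_{\mathbf m}\Phi(\mathbf m)\le\frac a\alpha\sum_j\lim\Gamma(\hat P_j)-\omega_0\Lambda(\hat{\mathbf m})\le\Phi(\hat{\mathbf m}).
$$

Both inequalities are therefore equalities. So $\hat{\mathbf m}$ maximizes $\Phi$, and by (11) every expert that is not faithful is overfitted.

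Up to an additive constant, $\Phi(\mathbf m)=\sum_k\varphi(m_k)$, where

$$
\varphi(s)=\frac{\omega_0}K\log s-\frac{a\Gamma_K}\alpha s.
$$

This function is strictly concave. For $1\le s<m$, the difference $\varphi(s+1)-\varphi(s)$ has the sign of $\alpha-\alpha_s$.

If $s^\star<m$, then $s^\star$ is the unique maximizer of $\varphi$ over all positive integers, so $\hat m_k=s^\star$ for every $k$.

If $s^\star=m$, every feasible $\mathbf m\ne(m,\dots,m)$ has a coordinate below $m$. When $\sum_km_k<M$, raising that coordinate increases $\Phi$. Otherwise, moving one unit to it from a coordinate above $m$ increases $\Phi$. Hence $\hat m_k=m$ for every $k$. ∎

*Proof of Theorem 1.* Apply Theorem 4 with $K=1$, $m=2$ and $\omega_0=1$. Then $\Gamma_1=2/(3\sqrt3)$ and $a=T/((1+T)\sqrt{2\pi})$, so $\alpha_1=\alpha^\star$. ∎

## C Auxiliary Results

**(F1)** If $Y$ is centered with variance $s$ and $t\ge0$, then $\mathbb E(Y-t)_+\le\min\{\sqrt s,s/t\}$. This follows from $(y-t)_+\le\min\{|y|,y^2/t\}$.

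**(F2)** Let $\epsilon$ be standard Gaussian. If $W$ is symmetric and traceless with $\|W\|\le1/4$, then

$$
\log\mathbb Ee^{\epsilon^\top W\epsilon+y^\top\epsilon}\le2\|W\|_F^2+\|y\|^2.
$$

If $h=\epsilon^\top A\epsilon$ with $0\preceq A\preceq I$ and $\operatorname{tr}A=r>0$, then $\mathbb Ee^{-h}\le3^{-r/2}$ and $\mathbb Ee^{h/(4r)}\le\sqrt2$. These three bounds follow by diagonalization. Consequently, $\mathbb P(h<r/9)\le e^{-r/3}$ and $\mathbb P(h>tr)\le\sqrt2e^{-t/4}$.

**(F3)** (Davidson & Szarek, 2001.) A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. An $s\times p$ standard Gaussian matrix with $s\ge p$ satisfies

$$
\sqrt s-\sqrt p\le\mathbb E\sigma_{\min}\le\mathbb E\sigma_{\max}\le\sqrt s+\sqrt p.
$$

**(F4)** (Maurer, 2016.) Let $\psi$ be $L$-Lipschitz in the Euclidean norm, and let $\mathcal F$ be a class of vector-valued functions. For independent uniform signs $\sigma_i,\sigma_{ij}$,

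$$
\mathbb E\sup_{F\in\mathcal F}\sum_i\sigma_i\psi(F(x_i))\le\sqrt2L\;\mathbb E\sup_{F\in\mathcal F}\sum_{i,j}\sigma_{ij}F_j(x_i).
$$

**(F5)** (Goldstein, 2010.) If $Y_l$ are independent and centered with total variance $s>0$, the 1-Wasserstein distance between the law of $\sum_lY_l$ and $\mathcal N(0,s)$ is at most $s^{-1}\sum_l\mathbb E|Y_l|^3$.
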